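# A Constant Temperature Removes Spurious Minima in Distillation of Orthonormal Teachers with Even Activations of Information Exponent Two

Claude

*Autonomous unpublished manuscript*

We study a student network with $n$ unit-norm neurons, trained with the population squared loss on Gaussian inputs to approximate a teacher with $k$ orthonormal neurons in dimension $d$. Two students can become trapped at one teacher in a "tight-balance" local minimum. We prove that dividing the teacher's output by a large enough constant, the temperature, removes these and all other spurious local minima. This holds for all $n\le k\le d$ and every even, non-quadratic activation with a square-integrable derivative and a nonzero second Hermite coefficient. The temperature depends only on the activation: 15 suffices for $|z|$ and $z^4$, and $\cos z$ needs no rescaling. For these activations, gradient flow converges to a global minimum from almost every initialization. When $n=k$ and the fourth Hermite coefficient is also nonzero, we allow unequal positive teacher weights, at a temperature proportional to their condition number. Pure even Hermite activations of degree at least four are covered after changing the input variance or adding an orthogonality penalty.

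**Contents.** 1 Introduction · 2 Critical point analysis · 3 Dynamics · 4 Broader connections · 5 Discussion and future directions · A Critical point analysis proofs · B Unequal weights proof · C Dynamics proof

## 1 Introduction

Two questions motivate this work. (1) The squared loss makes student neurons repel each other. Can this repulsion send every student to a different teacher, with no spare neurons, no spare dimensions and no special initialization? (2) Which even activation functions are easy to train?

Both questions come from Ottlik (n.d.), who found *tight-balance* critical points, where two students sit on opposite sides of one teacher. That paper proves convergence from favorable initializations. For general widths it first weakens the repulsion by a factor $1/n$.

We scale in the other direction. Dividing the teacher's output by $T$ strengthens the repulsion by a factor $T$ relative to the attraction. It is plausible that this breaks up a tight-balance pair. We show that a constant $T$ also destabilizes every other bad critical point, however many neurons take part in it. The name temperature is borrowed from Hinton et al. (2015), although we rescale only the teacher.

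### 1.1 Related works

Guarantees for learning many orthogonal neurons usually need extra students. Şimşek et al. (2025) use order $k\log k$ students under the correlation loss. Ren et al. (2025) treat the squared loss and unequal weights, for even activations of information exponent above two. They need order $k\log k$ students and $k\le d^c$ for a small constant $c$.

At the teacher's own width, the squared loss can have spurious minima even for orthonormal teachers [Safran and Shamir (2018)]. Positive results cover the quadratic activation [Du and Lee (2018)], which does not identify individual neurons. They also cover ReLU networks with a skip connection and teacher vectors in a plane [Zimmermann et al. (2026)]. That paper confines students to the teachers' span, as our lemma 2.1 does.

Ge et al. (2015, 2018) obtain benign landscapes at all widths by replacing the squared loss with specially designed objectives. Ge et al. (2018) also conjecture that, under mild assumptions, the squared loss is benign for a student made of the second and fourth Hermite components of ReLU. We prove this for orthonormal teachers with all output weights fixed to one.

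The closest result in technique is by Jin (2026). Settling a conjecture of Zhai et al. (2020), Jin shows that the only local maximizers of the entrywise $\ell^4$ norm on the orthogonal group are signed permutations. The idea of a rank-two test direction built from a largest entry is due to that work. Our students are not constrained to be orthogonal, and the curvature along such a direction can be polynomially small in $k$. A direct perturbation argument would therefore need $T$ to grow with $k$. Our main task is to remove this dependence.

### 1.2 Our model

Let $n\le k\le d$. The teacher vectors are orthonormal, so we take $v_b=e_b$. The students $w_i\in\mathbb S^{d-1}$ are the rows of $W$, and $G=WW^\top$. The loss is

$$L_T(W)=\frac12\mathop{\mathbb E}_{x\sim\mathcal N(0,I_d)}\Big[\Big(\sum_{i=1}^n\sigma(w_i^\top x)-\frac1T\sum_{b=1}^k\beta_b\,\sigma(v_b^\top x)\Big)^2\Big].$$

We take $\beta_b=1$ unless stated otherwise. Let $z\sim\mathcal N(0,1)$ and expand $\sigma=\sum_p\hat\sigma_pH_p$ in normalized Hermite polynomials. We call $\sigma$ **admissible** if it is even and locally absolutely continuous, $\mathbb E\,\sigma'(z)^2<\infty$, $\hat\sigma_2\neq0$, and $\sigma$ is not a quadratic polynomial.

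For unit vectors, $\mathbb E[\sigma(w^\top x)\sigma(v^\top x)]=\sum_p\hat\sigma_p^2(w^\top v)^p$ [O'Donnell (2021), Proposition 11.31]. Put $g(t)=\sum_p\hat\sigma_p^2t^p/(2\hat\sigma_2^2)$ and $f_b=\beta_bg/T$. Up to an additive constant and a positive factor, $L_T$ equals

$$L(W)=\sum_{i<j}g(G_{ij})-\sum_{i=1}^n\sum_{b=1}^kf_b(w_{ib}).\tag{1}$$

Let $\mathcal P$ be the set of power series in $t^3,t^5,\dots$ with nonnegative, summable coefficients. We study (1) whenever $g'(t)=t+h(t)$ with $h\in\mathcal P$, and each $f_b'$ is a nonnegative multiple of $t$ plus an element of $\mathcal P$. Write $\eta=h(1)$. For an admissible activation,

$$\eta=\frac{\mathbb E[\sigma'(z)^2]}{(\mathbb E[z\sigma'(z)])^2}-1.$$

Fix $\delta_0\in(0,1/3]$ such that $\delta^2g''(\sqrt{1-\delta^2})\le8/27$ for $0<\delta\le\delta_0$. Such a number exists by dominated convergence, because

$$(p-1)t^{p-2}(1-t^2)\le1\qquad(p\ge2\text{ even},\ |t|\le1).\tag{2}$$

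If $\eta\le0.18$, then (2) allows $\delta_0=1/3$. Define

$$M_0=\delta_0\min\{0.54,\ 1/(10\eta)\},\qquad T_0=\eta/M_0.$$

Neither constant depends on $n$, $k$ or $d$.

A **copy** is a configuration $w_i=\pm v_{\pi(i)}$ with $\pi$ injective. A critical point is **stable** if its spherical Hessian is positive semidefinite, and a **strict saddle** otherwise.

### 1.3 Contributions

In section 2, we prove our main result, theorem 2.5. For admissible $\sigma$ and $T\ge T_0$, every critical point is either a globally optimal copy or a strict saddle. Theorem 2.6 extends this to unequal weights when $n=k$ and $\hat\sigma_4\ne0$. In section 3, we deduce almost sure convergence of gradient flow when $g$ is tame, and give polynomial bounds on the saddles when $d=k$. In section 4, we compute temperatures and return to the Hermite model.

Longer proofs are in the appendix.

## 2 Critical point analysis

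### 2.1 Derivatives

By (2), the series for $L$ converges in $C^2$ on the product of spheres. Let $F_{ib}=f_b'(w_{ib})$, with $f_b=0$ for $b>k$, and let $F_i$ be the $i$th row of $F$. Put

$$R_i=\sum_{j\ne i}G_{ij}\,g'(G_{ij})\ \ge\ \sum_{j\ne i}G_{ij}^2,\qquad \mu_i=F_i^\top w_i-R_i.$$

Let $B$ be the symmetric matrix with $B_{ii}=\mu_i$ and $B_{ij}=g'(G_{ij})$ for $i\ne j$. The spherical gradient is $BW-F$, so critical points satisfy $BW=F$.

For a tangent direction $U$, with rows $u_i\perp w_i$, write $\dot G=UW^\top+WU^\top$. Differentiating twice along a geodesic gives the Hessian form

$$Q(U)=\langle U,BU\rangle+\sum_{i<j}g''(G_{ij})\dot G_{ij}^2-\sum_{i,b}f_b''(w_{ib})U_{ib}^2.$$

When an argument equals $\pm1$, the squared factor next to it vanishes and the term is zero. Functions act entrywise on vectors and matrices. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

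### 2.2 Stable critical points are nearly orthonormal

**Lemma 2.1** (Students lie in the teachers' span). *If $f_b''(0)>0$ for all $b\le k$, then at every stable critical point all students lie in the span of the teachers.*

*Proof.* Suppose $q=Wz\ne0$ for a unit vector $z$ orthogonal to the teachers. Then $Bq=Fz=0$, so $q^\top F=q^\top BW=0$. Hence $F$ has rank less than $k$, and $Fv=0$ for some unit vector $v$ in the teachers' span. The rotation $U=W(zv^\top-vz^\top)$ has $\dot G=0$ and $BU=0$. Thus $Q(U)=-\sum_{i,b}f_b''(w_{ib})q_i^2(v^\top e_b)^2<0$. □

The next lemma uses the following condition on the attractive force:

$$F_{ib}\in[0,M]\cdot w_{ib}\ \text{ for all }i,b,\qquad\|F\|\le M\|W\|,\qquad M\le M_0.\tag{3}$$

It holds if every $f_b'$ lies in $\mathcal P$ and $f_b'(1)\le M\le M_0$. Indeed, then $|F_{ib}|\le Mw_{ib}^2$. The absolute row sums of $F$ are at most $M$, and its absolute column sums are at most $M\|W\|^2$.

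**Lemma 2.2** (Near orthonormality). *At a stable critical point satisfying (3),*

$$\tfrac12I\preceq G\preceq1.21I,\qquad R_i\le0.019,\qquad g''(G_{ij})\le1.02\quad(i\ne j).$$

*Moreover, for every $i$ and every real $t$, the vector $\gamma=(G-I)e_i$ satisfies*

$$|\gamma|\le|g'(\gamma)|\le\sqrt2\,|F_i-tw_i|.\tag{4}$$

*Proof Sketch.* Moving one student away from the span of the others bounds $R_i$. The equation $BW=F$ then forces each singular value of $W$ to be small or close to one. A small singular value gives a direction of negative curvature. See appendix A.1. □

### 2.3 A direction of negative curvature

**Lemma 2.3** (Largest entry). *Suppose every $f_b'$ lies in $\mathcal P$ with $f_b'(1)\le M\le M_0$, and let $W$ be a stable critical point. Put $\psi_{jc}=F_{jc}/w_{jc}$, with $0/0=0$. Suppose $\psi=\psi_{ib}>0$ is largest in both its row and its column. Let $m=w_{ib}$ and $\epsilon=\sqrt{1-m^2}$. Then the tangent direction*

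$$u_i=e_b-mw_i,\qquad u_j=-w_{jb}(w_i-G_{ij}w_j)\quad(j\ne i)\tag{5}$$

*satisfies $Q(U)\le-\psi\epsilon^4/10$. In particular, $w_i=\pm v_b$.*

*Proof Sketch.* Student $i$ moves towards teacher $b$, and the other students move out of its way. For orthonormal students, the attractive terms contribute at most $-\psi\epsilon^4$. In general there are two error terms of size $|\gamma|^2$, which can be much larger than this. For the direction (5) they cancel, and the remaining errors are $O(\psi^2\epsilon^4)$. See appendix A.2. □

### 2.4 Minima

**Theorem 2.4** (Local minima are copies). *Let $n\le k\le d$. Suppose $f_b'(t)=\alpha t+\phi_b(t)$ for $b\le k$, where $\alpha\ge0$, $\phi_b\in\mathcal P$ and $0<\phi_b(1)\le M_0$. Then the local minima of (1) are exactly the copies, and the Hessian is positive definite at each of them. If $\alpha>0$ or $d=k$, every other critical point is a strict saddle.*

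*Proof.* A copy is critical, with $B=\operatorname{diag}(\alpha+\phi_{\pi(i)}(1))$. There $Q(U)\ge\min_b\phi_b(1)\|U\|_F^2$.

Now let $W$ be any stable critical point. If $\alpha>0$, lemma 2.1 lets us restrict to $d=k$. The quadratic part of the attraction is then constant, so in all cases we may take $\alpha=0$.

If $w_j=\pm v_c$, then $F_j$ is parallel to $w_j$. By (4), all other students are orthogonal to $v_c$. Among the students that do not equal a teacher up to sign, choose the largest $\psi_{ib}$. If it is positive, then no student equals $\pm v_b$, so $\psi_{ib}$ is largest in its whole row and column. This contradicts lemma 2.3. Hence each of these students is orthogonal to every teacher.

If $d=k$ there are no such students, and $W$ is a copy. Otherwise, such a student has $F_i=0$ and is orthogonal to all other students by (4). Rotating it towards an unoccupied teacher strictly lowers the loss, so $W$ is not a local minimum. □

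**Theorem 2.5** (Constant temperature). *Let $\sigma$ be admissible and $T\ge T_0$. For all $n\le k\le d$, the copies are the global minima of $L_T$, and every other critical point is a strict saddle. If $\mathbb E[\sigma'(z)^2]\le1.18\,(\mathbb E[z\sigma'(z)])^2$, this holds at $T=1$.*

*Proof.* Apply theorem 2.4 with $\alpha=1/T$ and $\phi_b=h/T$. All copies have the same loss. If $\eta\le0.18$, then $\delta_0=1/3$ gives $M_0=0.18$ and $T_0\le1$. □

With unequal weights, the quadratic part of the attraction is no longer constant. It rewards students for overlapping along the strong features. A higher temperature overcomes this, and the student does not need to know the individual weights.

**Theorem 2.6** (Unequal weights). *Let $\sigma$ be admissible with $\hat\sigma_4\ne0$. There is a constant $C$, depending only on $\sigma$, with the following property. If $n=k\le d$, all $\beta_b\in[1/\kappa,1]$, and $T\ge C\kappa$, then the copies are the global minima of $L_T$, and every other critical point is a strict saddle.*

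*Proof Sketch.* If a student that is not at a teacher has a large entry, the direction (5) still works. Otherwise we adjust the direction and average it over all pairs $(i,b)$ with weights $w_{ib}^2$. The critical point equation makes the new error terms negligible on average. See appendix B. □

### 2.5 Tight-balance minima at low temperature

Some condition on the temperature is necessary. The next result also shows that the constant $1.18$ in theorem 2.5 cannot be replaced by $7$.

**Proposition 2.7** (Tight-balance minima). *Let $n=k=d=2$, $T=1$ and $\sigma=H_2+\sqrt{12/\rho}\,H_\rho$, so that $\eta=6$. For all large even $\rho$, the loss has a local minimum that is not global.*

*Proof.* Place the students at angles $(u\pm r)/\sqrt\rho$ from $v_1$. After subtracting a constant, $\rho L/6$ converges locally uniformly to

$$\ell(u,r)=e^{-2r^2}-r^2/3-e^{-(u+r)^2/2}-e^{-(u-r)^2/2}.$$

We have $\partial_r\ell(0,r)=4r(\frac12e^{-r^2/2}-e^{-2r^2}-\frac16)$. This is negative for small $r>0$ and positive at $r=1$. So the analytic function $\ell(0,\cdot)$ has a strict local minimum at some $r_*\in(0,1)$.

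Since $\ell$ is even in $u$ and $\partial_u^2\ell(0,r_*)=2(1-r_*^2)e^{-r_*^2/2}>0$, the point $(0,r_*)$ is a strict local minimum of $\ell$. For large $\rho$, the loss therefore has a local minimum with both students near $v_1$. Its loss is positive, while a copy has loss zero. □

## 3 Dynamics

### 3.1 Global convergence of gradient flow

Call $g$ **tame** if its restriction to $[-1,1]$ is definable in an o-minimal structure. This holds when $g$ is analytic on a neighborhood of $[-1,1]$, as it is for polynomial activations and for $\cos z$. It also holds for $|z|$, where $g'=\arcsin$.

**Theorem 3.1** (Global convergence). *In the setting of theorem 2.5 or 2.6, suppose $g$ is tame. Then spherical gradient flow converges to a copy from almost every initialization. In the setting of theorem 2.5, the convergence is eventually exponential.*

*Proof.* Bounded gradient trajectories of a definable $C^1$ function have finite length [Kurdyka (1998)]. Apply this to $L$, extended to a neighborhood of the product of spheres by normalizing rows. Every trajectory then converges to a critical point.

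The time-one map of the flow is a $C^1$ diffeomorphism. At a strict saddle, its differential has an eigenvalue larger than one. The set of points whose iterates converge to such a fixed point has measure zero [Lee et al. (2019)]. All remaining critical points are copies. The rate follows from the positive definite Hessian in theorem 2.4. □

### 3.2 Escaping saddles in polynomial time

**Theorem 3.2** (Quantitative saddles). *In the setting of theorem 2.5, let $d=k$, and let $p\ge4$ be smallest with $\hat\sigma_p\ne0$. There is $c=c(\sigma,T)>0$ with the following property. Let $0<\varepsilon\le1/(2\sqrt k)$ and $\xi=c\,\varepsilon^4k^{1-p/2}$. If $\|\nabla L(W)\|_F\le\xi$ and $\nabla^2L(W)\succeq-\xi I$, then there is an injective $\pi$ with $(w_i^\top v_{\pi(i)})^2>1-\varepsilon^2$ for all $i$.*

*Proof Sketch.* Lemmas 2.2 and 2.3 tolerate errors of order $\xi$. We apply them to the largest entry among the students that are not yet close to a teacher. See appendix C. □

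Suppose also that $g\in C^3[-1,1]$. Then $L$ and its first three derivatives along unit-speed geodesics are bounded by some $K=O(k^2)$. Whenever the hypothesis of theorem 3.2 fails, take a step of length $\xi/K$ along the negative gradient, or downhill along the most negative Hessian direction. By Taylor's theorem, this lowers $L$ by at least $\xi^3/(3K^2)$. So from every initialization, the conclusion of theorem 3.2 is reached in $\operatorname{poly}(k,1/\varepsilon)$ steps.

## 4 Broader connections

### 4.1 Activation function choices

The number $\eta$ measures how far $\sigma'$ is from linear. Table 1 evaluates theorem 2.5 for several activations.

| Activation | $g'(t)$ | $\eta$ | $\delta_0$ | Sufficient $T$ |
|---|---|---|---|---|
| Degree 2 and 4 parts of ReLU | $t+t^3/6$ | $1/6$ | $1/3$ | $1$ |
| $\cos z$ | $\sinh t$ | $0.175\ldots$ | $1/3$ | $1$ |
| $\lvert z\rvert$ | $\arcsin t$ | $\pi/2-1$ | $8/27$ | $12$ |
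| $z^4$ | $t+2t^3/3$ | $2/3$ | $0.3$ | $15$ |

Table 1: Temperatures that work for all $n\le k\le d$.

The first row is the objective of Ge et al. (2018), with orthonormal teachers and unit output weights. Their teacher uses the full ReLU, but its other Hermite components only add a constant to the loss.

### 4.2 Hermite activations

The activations $H_\rho$ with even $\rho\ge4$, used by Ottlik (n.d.), have $\hat\sigma_2=0$. This is special to inputs of variance one.

**Corollary 4.1** (Changing the input variance). *Let $\sigma$ be even and locally Lipschitz, with a polynomially bounded derivative, and not a polynomial of degree at most two. Draw inputs from $\mathcal N(0,s^2I_d)$. For all $s>0$ outside a discrete set, the conclusion of theorem 2.5 holds for $T\ge T_0(\sigma,s)$. For $\sigma=H_\rho$, it holds for every $s\ne1$.*

*Proof.* We need $z\mapsto\sigma(sz)$ to be admissible. Its second Hermite coefficient is $\frac{s}{\sqrt2}\frac{d}{ds}\mathbb E\,\sigma(sz)$, which is analytic in $s>0$. Suppose it vanishes identically. Then for some constant $C$, $\int_0^\infty(\sigma(u)-C)e^{-u^2/(2s^2)}du=0$ for all $s$. By uniqueness of the Laplace transform, $\sigma$ is constant, a contradiction. So the zeros are isolated. Finally, $\mathbb E\,H_\rho(sz)$ is a nonzero multiple of $(s^2-1)^{\rho/2}$. □

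Alternatively, we can supply the quadratic repulsion directly. The teacher weights may then have any condition number.

**Corollary 4.2** (Orthogonality penalty). *Let $\sigma=H_\rho$ with even $\rho\ge4$, let $n\le k\le d$, and let $\beta_b\in(0,1]$. The local minima of $L_1(W)+3\rho\sum_{i<j}(w_i^\top w_j)^2$ are exactly the copies. They are all global if $n=k$ or the weights are equal.*

*Proof.* Divide by $6\rho$. Then $h(t)=t^{\rho-1}/6$, $\alpha=0$ and $\phi_b=\beta_bh$. Since $1/6\le0.18$, theorem 2.4 applies. □

## 5 Discussion and future directions

For admissible activations and orthonormal teachers, rescaling the labels by one constant is enough to remove all spurious minima, without extra neurons.

Several questions remain open. We do not know whether a width-independent temperature works for $H_\rho$ with inputs of variance one and no penalty. Our proof needs the quadratic repulsion to bound $\|W\|$. We also do not know whether theorem 2.6 holds for $n<k$, or whether its factor $\kappa$ is necessary. The polynomial bound in section 3.2 uses negative curvature steps, so a time bound for plain gradient flow is still missing. Finally, all our results concern the population loss and fixed student output weights.

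## References

Simon Du and Jason Lee. On the power of over-parametrization in neural networks with quadratic activation. *ICML*, 2018.

Rong Ge, Furong Huang, Chi Jin, and Yang Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.

Rong Ge, Jason D. Lee, and Tengyu Ma. Learning one-hidden-layer neural networks with landscape design. *ICLR*, 2018. arXiv:1711.00501.

Geoffrey Hinton, Oriol Vinyals, and Jeff Dean. Distilling the knowledge in a neural network, 2015. arXiv:1503.02531.

Dian Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group, 2026. arXiv:2607.12431.

Krzysztof Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48:769–783, 1998.

Jason D. Lee, Ioannis Panageas, Georgios Piliouras, Max Simchowitz, Michael I. Jordan, and Benjamin Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

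Ryan O'Donnell. *Analysis of Boolean Functions*, 2021.

Berkan Ottlik. Gradient flow dynamics of teacher-student distillation with the squared loss. Manuscript, n.d.

Yunwei Ren, Eshaan Nichani, Denny Wu, and Jason D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks, 2025. arXiv:2504.19983.

Itay Safran and Ohad Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.

Berfin Şimşek, Amire Bendjeddou, and Daniel Hsu. Learning Gaussian multi-index models with gradient flow: time complexity and directional convergence. *AISTATS*, 2025. arXiv:2411.08798.

Yuexiang Zhai, Zitong Yang, Zhenyu Liao, John Wright, and Yi Ma. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *JMLR*, 2020. arXiv:1906.02435.

Jakob Paul Zimmermann, Moritz Grillo, Andrei Balakin, and Georg Loho. Removing spurious minima for planar features by skip connections, 2026. arXiv:2610.01728.

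## A Critical point analysis proofs

We use three facts about a nonzero $\phi\in\mathcal P$ on $[-1,1]$. Each holds term by term.

- $\phi(t)/t$ is strictly increasing in $|t|$ and is at most $\phi(1)t^2$.
- $\phi'(t)\ge3\phi(t)/t$.
- $\phi'(t)\le3\phi(1)t^2$ when $t^2\le3/5$.

Condition (3) gives $M\le0.18$, $\eta M\le1/30$, $-R_i\le\mu_i\le M-R_i$, and $|F_i-\frac M2w_i|\le M/2$. For $Z=\operatorname{diag}(\zeta)$, the inequalities $B_{jl}G_{jl}\ge0$ for $j\ne l$ and $2\zeta_j\zeta_l\le\zeta_j^2+\zeta_l^2$ give

$$\langle ZW,BZW\rangle\le\sum_j(\mu_j+R_j)\zeta_j^2\le M|\zeta|^2.\tag{6}$$

### A.1 Proof of lemma 2.2

**Step 1: a first bound on overlaps.** Fix $i$. Since $n-1<d$, there is a unit vector $z$ orthogonal to all $w_j$ with $j\ne i$. Choose its sign so that $\delta=z^\top w_i\ge0$. Then $G_{ij}^2\le1-\delta^2$ for $j\ne i$.

Move only student $i$, in the direction $u=z-\delta w_i$. We have $u^\top w_j=-\delta G_{ij}$, so criticality gives

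$$\delta R_i=-(F_i-\tfrac M2w_i)^\top u\le M/2.$$

If $\delta\le\delta_0$, stability gives

$$0\le\mu_i(1-\delta^2)+\delta^2\sum_{j\ne i}g''(G_{ij})G_{ij}^2\le(M-R_i)(1-\delta^2)+\tfrac8{27}R_i.$$

As $1-\delta^2\ge8/9$, this implies $R_i\le3M/2$. In both cases $R_i\le M/(2\delta_0)$. So $R=\max_iR_i$ satisfies $R\le0.27$ and $\eta R\le0.05$. In particular, $g''(G_{ij})\le1.15$ for $i\ne j$.

**Step 2: a gap in the singular values.** Write $B=G-I+E$, where $E=\operatorname{diag}(\mu)+h(G-I)$. Bounding absolute row sums gives $\|h(G-I)\|\le\eta R^{3/2}$. Hence

$$-(R+\eta R^{3/2})I\preceq E\preceq(M+\eta R^{3/2})I,\tag{7}$$

and the spectrum of $E$ lies in $[-0.296,0.206]$.

Let $\lambda$ be one of the $n$ singular values of $W$. Take unit vectors with $Wz=\lambda q$ and $W^\top q=\lambda z$. From $BW=F$,

$$\lambda(\lambda^2-1+q^\top Eq)=q^\top Fz.\tag{8}$$

For the largest singular value this gives $\|W\|^2\le1.476$, so $\|F\|\le0.219$. Every singular value therefore satisfies $\lambda(0.794-\lambda^2)\le0.219$. The left side is concave, and exceeds $0.227$ at both $1/3$ and $2/3$. Thus $\lambda\notin[1/3,2/3]$.

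**Step 3: no small singular values.** Suppose $\lambda<1/3$. Let $U=qz^\top-ZW$ with $Z=\operatorname{diag}(\lambda q_j^2)$. This direction is tangent. Since $|Bq|\le1.3$ and $|Zq|\le\lambda$, inequality (6) gives

$$\langle U,BU\rangle\le q^\top Bq+2\lambda|Bq||Zq|+M\lambda^2\le-0.794+3.78\lambda^2.$$

For $j\ne l$ we have $\dot G_{jl}=2\lambda q_jq_l-\lambda(q_j^2+q_l^2)G_{jl}$. With $\tau=\sum_jq_j^4$, the triangle and Cauchy–Schwarz inequalities give

$$\|\dot G\|_F^2\le4\lambda^2\big(\sqrt{1-\tau}+\sqrt{R\tau}\big)^2\le4\lambda^2(1+R).$$

So the second term of $Q$ is at most $2.93\lambda^2$. The third term is nonpositive. Hence $Q(U)\le-0.794+6.71/9<-0.04$, a contradiction.

**Step 4: improving the bounds.** Let $\lambda_*>2/3$ be the smallest singular value. Row $i$ of $(B-tI)W=F-tW$ gives

$$|g'(\gamma)|\le|F_i-tw_i|/\lambda_*.$$

Taking $t=M/2$ gives $R_i\le|g'(\gamma)|^2\le(3M/4)^2$. Hence $R\le0.0183$, $\eta R\le0.0034$ and $g''(G_{ij})\le1.011$.

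Now (7) puts the spectrum of $E$ in $[-0.019,0.181]$. Then (8) gives $\|W\|^2\le1.2$ and $\lambda(0.819-\lambda^2)\le0.198$. The left side exceeds $0.22$ on $[2/3,1/\sqrt2]$, so $\lambda_*>1/\sqrt2$. This proves all the claims, including (4). □

### A.2 Proof of lemma 2.3

Write $w=w_i$, $y=We_b$ and $\gamma=(G-I)e_i$. Let $\bar y$ be $y$ with its $i$th entry set to zero. Put

$$\zeta_j=y_j\gamma_j,\qquad P=|\bar y|^2|\gamma|^2,\qquad X=\sum_{j\ne i}y_jF_{jb},\qquad Y=\sum_{c\ne b}w_{ic}F_{ic}.$$

The direction (5) is $U=U^0+ZW$, where $U^0=e_ie_b^\top-yw^\top$ and $Z=\operatorname{diag}(\zeta)$. We bound the three terms of $Q$ in turn.

**First term.** Since $By=Fe_b$,

$$\langle U^0,BU^0\rangle=\mu_i-2mF_{ib}+\sum_jy_jF_{jb}=X+Y-R_i\le X+Y-|\gamma|^2.$$

Since $y_jF_{jb}\ge0$,

$$\langle ZW,BU^0\rangle=\sum_{j\ne i}\zeta_j\big(g'(\gamma_j)y_j-F_{jb}\gamma_j\big)\le1.02|\zeta|^2.$$

Together with (6), this gives $\langle U,BU\rangle\le X+Y-|\gamma|^2+2.22|\zeta|^2$.

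**Second term.** For $j\ne i$ we have $\dot G_{ij}=-\gamma_j(m-\zeta_j)$. Here $m-\zeta_j=e_b^\top(I-w_jw_j^\top)w$ lies in $[-1,1]$. So the pairs containing $i$ contribute at most $|\gamma|^2+3\eta|\gamma|^4$.

For distinct $j,l\ne i$ we have $\dot G_{jl}=-A_{jl}-A_{lj}$, where $A_{jl}=y_j\gamma_l-\zeta_jG_{jl}$. Summing over these ordered pairs,

$$\sum A_{jl}^2\le\Big(\sqrt{P-|\zeta|^2}+\sqrt{0.019}\,|\zeta|\Big)^2\le1.16P-|\zeta|^2.$$

So these pairs contribute at most $2.04(1.16P-|\zeta|^2)$.

The two terms $|\gamma|^2$ cancel. As $|\zeta|^2\le P$,

$$\langle U,BU\rangle+\sum_{j<l}g''(G_{jl})\dot G_{jl}^2\le X+Y+2.55P+3\eta|\gamma|^4.\tag{9}$$

This inequality holds at any stable critical point satisfying (3).

**Third term.** We keep only the entries $U_{ib}=\epsilon^2$, $U_{ic}=-mw_{ic}$ and $U_{jb}=-y_j(m-\zeta_j)$. Since $\psi$ is largest in its column, $|y_j|\le|m|$. Thus $|\zeta_j|\le0.14|m|$ and $3(m-\zeta_j)^2\ge2m^2$. Using $\phi'(t)\ge3\phi(t)/t$,

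$$\sum_{j,c}f_c''(w_{jc})U_{jc}^2\ge3\psi\epsilon^4+3m^2Y+2m^2X.\tag{10}$$

**Combining the terms.** Since $\psi$ is largest in its row, (4) with $t=\psi$ gives $|\gamma|\le\sqrt2\,\psi\epsilon$. The identity

$$\bar y=m\gamma+W(e_b-mw)\tag{11}$$

then gives $|\bar y|^2\le(0.18\sqrt2+1.1)^2\epsilon^2\le1.84\epsilon^2$.

We also have $Y\le\psi\epsilon^2$, $X\le\psi|\bar y|^2$ and $\psi\le0.18m^2$. Using $1-3m^2\le\epsilon^2$ and $1-2m^2\le\epsilon^4$,

$$\begin{aligned}(1-3m^2)Y&\le\psi\epsilon^4,&(1-2m^2)X&\le1.84\,\epsilon^2\cdot\psi\epsilon^4,\\3\eta|\gamma|^4&\le0.02\,\psi\epsilon^4,&2.55P&\le1.84\,m^2\cdot\psi\epsilon^4.\end{aligned}$$

Subtracting (10) from (9) gives $Q(U)\le(1+1.84+0.02-3)\psi\epsilon^4\le-\psi\epsilon^4/10$. Stability then forces $\epsilon=0$. □

## B Unequal weights proof

We prove theorem 2.6. It suffices to show that every stable critical point $W$ is a copy, because all copies have the same loss when $n=k$.

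Put $a=1/T$, $a_b=a\beta_b$ and $D=\operatorname{diag}(a_b)$. Implied constants depend only on $g$, and $\kappa a\le1/C$ is as small as we need.

By lemma 2.1 we may take $d=k$. Then $F=WD+\Phi$, where $\Phi_{jb}=a_bh(w_{jb})$, and (3) holds with $M=a(1+\eta)$. By (4), a student equal to $\pm v_c$ is orthogonal to all the others. Deleting it together with its teacher leaves a stable critical point of a smaller square problem. So assume, for a contradiction, that $W$ is nonempty and no student equals a teacher up to sign.

Write $\Delta=G-I$ and $\Sigma=W^\top W$. By (4), (7) and (8), both $\|\Delta\|$ and $\|\Sigma-I\|$ are $O(a)$. In this appendix we set $\psi_{jb}=\Phi_{jb}/w_{jb}$. Since $\hat\sigma_4\ne0$, there is $c_0>0$ with

$$c_0\,a\,w_{jb}^2/\kappa\le\psi_{jb}\le\eta\,a\,w_{jb}^2.\tag{12}$$

### B.1 All entries are small

Choose the largest $\psi=\psi_{ib}$, and use the direction and notation of appendix A.2. By (4) with $t=a_b+\psi$, we have $|\gamma|=O(a\epsilon)$. Since $W$ is square, (11) gives $|\bar y|^2=(1+O(a))\epsilon^2$. The last two terms of (9) are therefore $O(a^2\epsilon^4)$.

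We split $X$, $Y$ and the third term of $Q$ according to $F=WD+\Phi$. By the argument for (10), the parts coming from $\Phi$ total at most $(-1+O(a))\psi\epsilon^4$.

The parts coming from $WD$ total $a_b|\bar y|^2+Y_1-\langle U,UD\rangle$, where $Y_1=\sum_{c\ne b}a_cw_{ic}^2\le a\epsilon^2$. Direct expansion gives

$$a_b|\bar y|^2+Y_1-\langle U^0,U^0D\rangle=(|\bar y|^2-\epsilon^2)(a_b\epsilon^2-Y_1)=O(a^2\epsilon^4).$$

For $j\ne i$ we have $|w^\top Dw_j|\le a|y_j|+a\epsilon=O(a\epsilon)$. Hence

$$\langle ZW,U^0D\rangle=-\sum_{j\ne i}y_j^2\gamma_j\,w^\top Dw_j=O(a^2\epsilon^4).$$

Finally, $\langle ZW,ZWD\rangle\ge0$. Altogether,

$$0\le Q(U)\le\big(-\psi/2+O(a^2)\big)\epsilon^4.$$

As $\epsilon>0$, we get $\psi=O(a^2)$. By (12), every entry satisfies $w_{jb}^2=O(\kappa a)\le0.05$.

### B.2 An adjusted direction

Now take any pair $(i,b)$, with $w$, $y$, $m$ and $\gamma$ as before. Put

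$$\nu=\mu_i-a_b=O(a),\qquad\theta=\frac1{1-\nu},\qquad r=e_i-\theta Ge_i=(1-\theta)e_i-\theta\gamma.$$

Let $U=U^1+ZW$, where $U^1=e_ie_b^\top-\theta yw^\top$ and now $Z=-\operatorname{diag}(y_jr_j)$. This direction is tangent. It has $U_{ib}=1-m^2$ and

$$\dot G=ry^\top+yr^\top+ZG+GZ.$$

To collect the errors, write $\circ2$ for the entrywise square and define

$$\Omega=a^2I+\Delta^{\circ2}+(\Delta^2)^{\circ2}+(WDW^\top)^{\circ2}+(\Delta^{\circ2})^2,\qquad\omega_{ib}=\sum_j\Omega_{ij}y_j^2.$$

The matrix $\Omega$ is symmetric and nonnegative, with row sums $O(a^2)$. With $S=\sum_{i,b}w_{ib}^4>0$, it follows that

$$\sum_{i,b}w_{ib}^2\,\omega_{ib}\le\|\Omega\|S=O(a^2S).\tag{13}$$

Each of $r_j^2$, $(Gr)_j^2$ and $B_{ij}^2$ is $O(\Omega_{ij})$. In particular, $\|Z\|_F^2=O(\omega_{ib})$.

The equation $By=Fe_b$ reads $(\Delta y)_j=F_{jb}-\mu_jy_j-\sum_lh(\Delta_{jl})y_l$. By Cauchy–Schwarz,

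$$(\Delta y)_j^2=O\Big(a^2y_j^2+\sum_l\Delta_{jl}^2y_l^2\Big).$$

Consequently, each of

$$(y^\top r)^2,\qquad\sum_jy_j^2(Gr)_j^2,\qquad\sum_jr_j^2(Gy)_j^2,\qquad\sum_{j,l}\Delta_{jl}^2\,r_j^2y_l^2$$

is $O(\omega_{ib})$. Now expand $\frac12\|\dot G\|_F^2$. The part $ry^\top+yr^\top$ gives $|y|^2|r|^2+(y^\top r)^2$. The middle two sums control its cross term with $ZG+GZ$. The last sum controls the effect of $g''(G_{jl})-1=O(\Delta_{jl}^2)$. Therefore

$$\sum_{j<l}g''(G_{jl})\dot G_{jl}^2\le|y|^2\big((1-\theta)^2+\theta^2R_i\big)+O(\omega_{ib}).$$

Next consider the symmetric form $\langle U,BU-UD\rangle$. The inner product of $w_j$ with row $j$ of $BU^1-U^1D$ is

$$B_{ij}y_j-\theta F_{jb}G_{ij}-\mathbb 1_{j=i}\,a_by_j+\theta y_j(WDW^\top)_{ij}=O\big(|y_j|\Omega_{ij}^{1/2}\big).$$

So replacing $U$ by $U^1$ in this form costs $O(\omega_{ib})$. Put $X_b=\sum_jw_{jb}\Phi_{jb}$ and $Y_i=\sum_cw_{ic}\Phi_{ic}$. Using $w^\top Dw=\mu_i+R_i-Y_i$,

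$$\langle U^1,BU^1-U^1D\rangle=\nu(1-\theta^2|y|^2)+\theta^2X_b+\theta^2|y|^2(Y_i-R_i)-2\theta m\Phi_{ib}.$$

The rest of $Q$ is $-\sum_{j,c}a_ch'(w_{jc})U_{jc}^2\le-3\psi_{ib}(1-m^2)^2$. The terms in $R_i$ cancel and $m\Phi_{ib}\ge0$, so

$$0\le Q(U)\le J_{ib}+(1+O(a))(X_b+Y_i)-2.7\psi_{ib}+O(\omega_{ib}),\tag{14}$$

where $J_{ib}=\nu(1-\theta^2|y|^2)+(1-\theta)^2|y|^2$. With $t_{ib}=\nu+|y|^2-1$, our choice of $\theta$ gives

$$J_{ib}=t_{ib}(1-|y|^{-2})-\theta|y|^{-2}t_{ib}^2\le t_{ib}(1-|y|^{-2})-\tfrac12t_{ib}^2.$$

### B.3 Averaging

Let $\Lambda$ be the diagonal part of $\Sigma$. Put $\Theta=\Sigma-\Lambda$, $N=h(\Delta)$ and $\Xi_{ib}=t_{ib}w_{ib}$. The equation $BW=F$ becomes $\Xi=\Phi-NW-W\Theta$, and

$$\sum_{i,b}w_{ib}^2J_{ib}\le\langle\Xi,W(I-\Lambda^{-1})\rangle-\tfrac12\|\Xi\|_F^2.$$

The matrix $\Theta$ has zero diagonal, and $W(I-\Sigma^{-1})W^\top=\Delta$. These facts and (12) give

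$$\begin{aligned}\langle\Phi,W(I-\Lambda^{-1})\rangle&=O(a^2S),\\\langle W\Theta,W(I-\Lambda^{-1})\rangle&=\operatorname{Tr}\big(\Theta^2(I-\Lambda^{-1})\big)=O(a\|\Theta\|_F^2),\\\langle NW,W(I-\Lambda^{-1})\rangle&=\langle N,\Delta\rangle+O(\|N\|_F\|\Theta\|_F),\\\|\Xi\|_F^2&\ge\tfrac13\|\Theta\|_F^2-O(\|N\|_F^2+a^2S).\end{aligned}$$

Also $\langle N,\Delta\rangle\ge0$ and $\|N\|_F^2=O(a^2)\langle N,\Delta\rangle$. For small $a$, the negative terms $-\langle N,\Delta\rangle$ and $-\frac16\|\Theta\|_F^2$ absorb all errors involving $N$ and $\Theta$. Hence $\sum w_{ib}^2J_{ib}\le O(a^2S)$.

Let $\Psi=\sum_{i,b}w_{ib}^2\psi_{ib}$. Then $\sum w_{ib}^2Y_i=\Psi$ and $\sum w_{ib}^2X_b=(1+O(a))\Psi$. Multiply (14) by $w_{ib}^2$ and sum. By (12) and (13),

$$0\le-\Psi/2+O(a^2S)\le aS\big(-c_0/(2\kappa)+O(a)\big).$$

The right side is negative once $\kappa a$ is small enough. This contradiction proves theorem 2.6. □

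## C Dynamics proof

We prove theorem 3.2. Since $d=k$, we drop the quadratic part of the attraction and take $f_b'=h/T$. Implied constants depend only on $\sigma$ and $T$.

The formula for $Q$ holds at every point. Our hypotheses are now $\|BW-F\|_F\le\xi$ and $Q(U)\ge-\xi\|U\|_F^2$. Appendix A tests the equation $BW=F$ only against vectors of bounded norm, and uses only directions with $\|U\|_F\le2$. So each estimate there changes by $O(\xi)$.

The exclusions in steps 2 to 4 of appendix A.1 have fixed positive margins, as do the three numerical conclusions of lemma 2.2. For small $c$ those conclusions therefore still hold, and the right side of (4) gains $\sqrt2\,\xi$. The bound in lemma 2.3 becomes

$$Q(U)\le-\psi\epsilon^4/10+O(\xi).\tag{15}$$

Call student $j$ *settled at $b$* if $1-w_{jb}^2<\varepsilon^2$. In that case $|F_j-\psi_{jb}w_j|\le M\varepsilon$. By (4) and (11), every other entry of column $b$ has absolute value at most $1.36\varepsilon+2\xi<k^{-1/2}$. In particular, no two students are settled at the same teacher.

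Suppose some student is not settled. Among all such students, choose an entry $m=w_{ib}$ of largest absolute value. Then $|m|\ge k^{-1/2}$, so no student is settled at $b$. The entries of settled students in column $b$ are then smaller than $\varepsilon<|m|$. So $\psi_{ib}$ is largest in its row and its column, and (15) applies.

Here $\epsilon\ge\varepsilon$ and $\psi\ge c_1k^{1-p/2}$ for some $c_1=c_1(\sigma,T)>0$. For small enough $c$, (15) contradicts $Q(U)\ge-4\xi$. Hence every student is settled. □
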